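\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ealg}{\epsilon_{\mathrm{ALG}}}
\newcommand{\sep}{\par\noindent\rule{\linewidth}{0.5pt}\par}

\title{The Spectral Guarantee for Linear Embeddings via Averaging:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A near isometric orthogonal embedding projects a dataset onto $k$ dimensions
while keeping the largest distortion small. Sheth, Garg and Dasgupta compute
such a projection from a dual program. Their main theorem asserts the
approximation ratio $(1-\sigma_1^2/n)^{-1}$, where
$\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the $n$ normalized
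pairwise differences. This theorem cannot be proved as stated: it is false for
every $k\ge2$, even if the algorithm breaks all ties in the best possible way.
We prove the ratio $(1-(\sigma_1^2+\cdots+\sigma_k^2)/n)^{-1}$ by a single
averaging step, and show that it is asymptotically attained. For $k=1$ this is
exactly the original claim. We also give a short proof of the original claim
for every $k$ when the leading eigenspace used by the algorithm is unique.

\medskip\noindent\textbf{Keywords:} Orthogonal projections $\cdot$ Maximum
distortion $\cdot$ Approximation ratio $\cdot$ Ky Fan's principle
\end{abstract}

\section{Introduction}
Many methods for high dimensional data use only the distances between points,
so it is useful to lower the dimension while changing those distances little.
Given distinct points $u_1,\dots,u_r\in\R^d$, we look for an orthogonal
projection $P$ of rank $k$ such that
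\[
1-\epsilon\le\frac{\|P(u_i-u_j)\|^2}{\|u_i-u_j\|^2}\le1
\qquad\text{for all } i<j,
\]
with $\epsilon$ as small as possible. Let $p^*$ denote the smallest such
$\epsilon$.

Principal Component Analysis (PCA) solves the analogous problem for the average
distortion. For the maximum distortion, Grant, Hegde and Indyk~\cite{GHI} gave
algorithms based on exhaustive search and on convex programming. Sheth, Garg
and Dasgupta~\cite{SGD} proposed to weight the pairs by an optimal solution of
a dual program and then apply PCA. Let $\ealg$ be the resulting distortion. Let
$X$ be the matrix whose $n=\binom r2$ rows are the normalized differences, let
$\sigma_1\ge\dots\ge\sigma_\ell>0$ be its nonzero singular values, and put
$\kappa=\sigma_1/\sigma_\ell$. Theorem~1 of~\cite{SGD} states that
\begin{equation}\label{claim}
\frac{\ealg}{p^*}\le\frac{1}{1-\sigma_1^2/n}\le\frac{1}{1-\kappa^2/\ell}.
\end{equation}
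We assume $1\le k<\ell$ throughout, since $p^*=0$ for $k\ge\ell$. The last
expression in~\eqref{claim} is meaningful as a bound only if $\kappa^2<\ell$,
and we read it with that proviso.

The argument in~\cite{SGD} has an error. It takes the squared entries of an
$n\times d$ matrix with orthonormal columns to sum to $1$, whereas they sum to
$d$. The trace that it thereby bounds by $\sigma_1^2/n$ is in fact always equal
to $1$, so the argument fails even for $k=1$. We know of no other proof or
earlier correction. Our contributions are the following.
\begin{enumerate}
\item In Section~\ref{sec:approx}, we prove a corrected guarantee for all $k$
by averaging (Theorem~\ref{main}). For $k=1$ it is~\eqref{claim}. The proof
needs no relaxed primal problem, no Lagrangian and no computation with singular
vectors.
\item In Section~\ref{sec:gap}, we prove~\eqref{claim} for all $k$ when the
algorithm's top-$k$ eigenspace is unique. The ratio is then $1$.
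\item In Section~\ref{sec:counter}, we show that~\eqref{claim} is false in
general, already for a regular tetrahedron. For every $k\ge2$ there are also
datasets on which every possible output violates it. The same datasets show
that Theorem~\ref{main} is sharp.
\end{enumerate}

The tools for the upper bounds are standard. Like~\cite{SGD}, we compare the
trivial bound $\ealg\le1$ with a dual lower bound on $p^*$. The simplification
is to use uniform weights and Ky Fan's maximum principle~\cite{Fan}. Exactness
under an eigenvalue gap is known: see Wang et al.~\cite[Theorem~4]{Stable} for
worst-case PCA, and Xu, Yang and Wood~\cite{XYW} for a fairness-regularized
variant. We include a direct proof by the perturbation argument familiar from
Danskin's theorem~\cite{Danskin}. An example in which the convex relaxation of
the related fair PCA problem is inexact appears in~\cite[Section~6.2]{TSSMV}.

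\section{Averaging for Linear Embeddings}
Let $x_1,\dots,x_n$ be the unit vectors $(u_j-u_i)/\|u_j-u_i\|$, $i<j$, which
form the rows of $X$. Then
$\sigma_1^2+\dots+\sigma_\ell^2=\Tr(X^\top X)=n$. Let $\cP_k$ be the compact
set of orthogonal projections of rank $k$ on $\R^d$. The number $p^*$ is the
optimal value of the following problem.
\sep
\[
\underset{P\in\cP_k}{\text{Minimize}}\quad
\epsilon(P)=\max_{1\le i\le n}\bigl(1-\|Px_i\|^2\bigr)\tag{Primal}
\]
\sep

\subsection{Dual Problem}
For a symmetric matrix $A$ with eigenvalues $\mu_1\ge\dots\ge\mu_d$, put
$F(A)=\mu_1+\dots+\mu_k$. This is a continuous function of $A$. Call
$P\in\cP_k$ a \emph{leading projection} of $A$ if its range is spanned by
orthonormal eigenvectors for $\mu_1,\dots,\mu_k$. In this notation, the program
called Relaxed Dual in~\cite{SGD} reads as follows.
\sep
\[
\underset{\lambda_i\ge0,\ \sum_i\lambda_i=1}{\text{Maximize}}\quad
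1-F(M(\lambda)),\qquad\text{where }
M(\lambda)=\sum_{i=1}^n\lambda_ix_ix_i^\top\tag{Dual}
\]
\sep
\noindent We need one textbook fact, whose proof we include.

\begin{lemma}[Ky Fan~\cite{Fan}]\label{fan}
Let $A$ be symmetric and $1\le k<d$. Then $\Tr(PA)\le F(A)$ for every
$P\in\cP_k$, with equality for leading projections. If $\mu_k>\mu_{k+1}$,
exactly one $P$ gives equality.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_d$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_d$. The
numbers $t_j=\|Pv_j\|^2$ lie in $[0,1]$ and sum to $k$, and
$\Tr(PA)=\sum_j\mu_jt_j$. Hence
\[
F(A)-\Tr(PA)=\sum_{j\le k}(\mu_j-\mu_k)(1-t_j)
+\sum_{j>k}(\mu_k-\mu_j)t_j\ge0.
\]
Leading projections clearly give equality. If $\mu_k>\mu_{k+1}$, equality
forces $Pv_j=0$ for all $j>k$, which determines $P$.
\end{proof}

\subsection{Approximation Guarantee}\label{sec:approx}
The claim~\eqref{claim} concerns the following algorithm
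from~\cite[Section~2.3]{SGD}.
\sep
\noindent\textbf{Approximation Algorithm:}
\begin{enumerate}
\item Choose an optimal solution $\lambda^*$ of (Dual), and set
$M^*=M(\lambda^*)$.
\item Output a leading projection $P^*$ of $M^*$. Its distortion is
$\ealg=\epsilon(P^*)$.
\end{enumerate}
\sep

\begin{theorem}\label{main}
Every output of the algorithm satisfies
\begin{equation}\label{correct}
\frac{\ealg}{p^*}\le
\Bigl(1-\frac{\sigma_1^2+\dots+\sigma_k^2}{n}\Bigr)^{-1}.
\end{equation}
If $k\kappa^2<\ell$, the right side is at most $(1-k\kappa^2/\ell)^{-1}$. In
particular, \eqref{claim} holds for $k=1$.
\end{theorem}
\begin{proof}
A maximum is at least an average. So, by Lemma~\ref{fan}, every $P\in\cP_k$
satisfies
\[
1\ \ge\ \epsilon(P)\ \ge\ 1-\frac1n\sum_{i=1}^n\|Px_i\|^2
\ =\ 1-\frac{\Tr(PX^\top X)}{n}
\ \ge\ 1-\frac{\sigma_1^2+\dots+\sigma_k^2}{n}\ >\ 0.
\]
Both $\ealg$ and $p^*$ are values of $\epsilon(P)$, which
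gives~\eqref{correct}. The second assertion follows from
$\sigma_1^2+\dots+\sigma_k^2\le k\sigma_1^2$ and $n\ge\ell\sigma_\ell^2$.
\end{proof}

\subsection{Exact Solution in the Absence of Ties}\label{sec:gap}
Step~2 determines $P^*$ uniquely exactly when $\mu_k(M^*)>\mu_{k+1}(M^*)$. In
this case the original claim holds for every $k$.

\begin{proposition}[cf.\ {\cite[Theorem~4]{Stable}}]\label{gap}
If $\mu_k(M^*)>\mu_{k+1}(M^*)$, then $\ealg=p^*$, and so \eqref{claim} holds.
\end{proposition}
\begin{proof}
Fix $i$. For $0<t<1$, let $P_t$ be a leading projection of
$M_t=(1-t)M^*+tx_ix_i^\top$. The matrix $M_t$ comes from feasible weights, so
the optimality of $\lambda^*$ and Lemma~\ref{fan} give
\[
F(M^*)\le F(M_t)=(1-t)\Tr(P_tM^*)+t\|P_tx_i\|^2
\le(1-t)F(M^*)+t\|P_tx_i\|^2.
\]
Thus $\|P_tx_i\|^2\ge F(M^*)$. The same display shows that any limit point $P$
of $P_t$ as $t\to0$ has $\Tr(PM^*)=F(M^*)$, so $P=P^*$ by Lemma~\ref{fan}.
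Hence $\|P^*x_i\|^2\ge F(M^*)$ for every $i$. For any $Q\in\cP_k$ we conclude
that
\[
\ealg\le1-F(M^*)\le1-\Tr(QM^*)
=\sum_i\lambda_i^*\bigl(1-\|Qx_i\|^2\bigr)\le\epsilon(Q).\qedhere
\]
\end{proof}

\section{Counterexamples}\label{sec:counter}
We now show that~\eqref{claim} does not extend to all datasets when $k\ge2$.
In both constructions, $X$ consists of all normalized pairwise differences of
an actual point set, as required in~\cite{SGD}.

\begin{proposition}\label{simplex}
Let $d\ge3$ be odd and $k=d-1$. For the vertices of a regular simplex in
$\R^d$, we have $\kappa=1$, and both bounds in~\eqref{claim} equal $d/(d-1)$.
Yet the algorithm has an output with $\ealg/p^*\ge(d+1)/2$.
\end{proposition}
\begin{proof}
Let $r=d+1$, and identify $\R^d$ with the hyperplane $H\subset\R^r$ of vectors
with coordinate sum zero. Take $u_i=e_i-\mathbf1/r$. The normalized differences
are $(e_j-e_i)/\sqrt2$. Their outer products sum to
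$(rI-\mathbf1\mathbf1^\top)/2$, so $X^\top X/n=I/d$ on $H$. This gives
$\ell=d$, $\kappa=1$ and $\sigma_1^2/n=1/d$.

Every $M(\lambda)$ has trace $1$, so $F(M(\lambda))\ge k/d$. Uniform weights
are therefore optimal. They give $M^*=I/d$, for which every $P\in\cP_k$ is
leading. If the unit vector $w\in H$ spans the kernel of $P$, then
$\epsilon(P)=\max_{i<j}(w_i-w_j)^2/2$. The choice $w=(e_1-e_2)/\sqrt2$ is an
output with $\ealg=1$. Choosing half the entries of $w$ to be $1/\sqrt r$ and
half to be $-1/\sqrt r$ shows that $p^*\le2/r$.
\end{proof}

For the tetrahedron, the ratio is at least $2$, while the claimed bound is
$3/2$.

\subsection{Sharpness Under Every Choice of Eigenvectors}
Proposition~\ref{simplex} uses an unfavorable choice in Step~2. The next result
shows that no rule for making the choices in Steps~1 and~2
restores~\eqref{claim}.

\begin{theorem}\label{sharp}
Let $k\ge1$, $d\ge2k+1$ and $\delta>0$. There is a finite point set in $\R^d$
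with $\ell=d$, $\kappa\le1+\delta$ and $p^*\le1-k/d+\delta$, on which every
output of the algorithm has $\ealg\ge1-\delta$.
\end{theorem}
\begin{proof}
Put $m=d-k>k$. Split $\R^d=W\oplus Z$ orthogonally, with $\dim W=m$ and
$\dim Z=k$, and let $P_W,P_Z$ be the two projections. Fix $s\in(m/d,1)$ so
close to $m/d$ that $s<m/d+\delta$ and $sk/(m(1-s))<(1+\delta)^2$. Define
\[
K=\{y+z:\ y\in W,\ z\in Z,\ \|y\|^2=s,\ \|z\|^2=1-s\},\qquad
C=\frac sm P_W+\frac{1-s}{k}P_Z.
\]
Since $s/m>(1-s)/k$, we have $F(C)=ks/m$.

\medskip\noindent\textbf{Part (A): The point sets.}
If $y$ and $z$ are independent and uniform on their spheres, then $y+z$ has
second moment matrix $C$. By independent sampling and the strong law of large
numbers, there is a sequence $a_1,a_2,\ldots\in K$ such that
$\{a_j:j\ge2\}$ is dense in $K$ and
\[
S_j:=\sum_{i\le j}(a_ia_i^\top-C)=o(j).
\]
For each $r\ge2$, take the points $u_j=r^ja_j$, $1\le j\le r$. For $i<j$, the
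vector $(u_j-u_i)/r^j$ is within $1/r$ of the unit vector $a_j$, so its
normalization is within $2/r$ of $a_j$. This has two consequences as
$r\to\infty$.

First, summation by parts gives
\[
\frac{X^\top X}{n}-C
=\frac1n\sum_{j\le r}(j-1)(a_ja_j^\top-C)+O(1/r)
=\frac1n\Bigl((r-1)S_r-\sum_{j<r}S_j\Bigr)+O(1/r)\longrightarrow0.
\]
Hence $\ell=d$ and $\kappa\le1+\delta$ for large $r$.

Second, the set of normalized differences tends to $K$ in Hausdorff distance.
Each map $x\mapsto\|Px\|^2$ is $2$-Lipschitz on the unit ball. So the distortion
$\epsilon_r(P)$ of the $r$th point set tends, uniformly in $P$, to the
continuous function $\epsilon_K(P)=\max_{x\in K}(1-\|Px\|^2)$. Since
$\epsilon_K(P_Z)=s$, we get $p^*\le1-k/d+\delta$ for large $r$.

\medskip\noindent\textbf{Part (B): The outputs.}
Suppose that, for infinitely many $r$, some optimal dual matrix $M_r$ has a
leading projection $P_r$ with $\epsilon_r(P_r)<1-\delta$. Pass to a subsequence
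with $M_r\to M$ and $P_r\to P\in\cP_k$. Then $\epsilon_K(P)\le1-\delta$.
Optimality gives $F(M_r)\le F(X^\top X/n)$, and every row $x_i$ has
$\|P_Wx_i\|^2=s+O(1/r)$. In the limit,
\[
\Tr M=1,\qquad \Tr(P_WM)=s,\qquad \Tr(PM)=F(M)\le ks/m.
\]
By Lemma~\ref{fan} with $m$ in place of $k$, the top $m$ eigenvalues of $M$
have mean at least $s/m$. The top $k$ have mean at most $s/m$. As $m>k$, this
forces $\mu_1(M)=\dots=\mu_m(M)=s/m$.

Therefore $B=(s/m)I-M$ is positive semidefinite and $\Tr(P_WB)=\Tr(PB)=0$,
which implies $P_WB=PB=0$. Also $B\ne0$, because $\Tr B=ds/m-1>0$. Choose $z$
in the range of $B$ with $\|z\|^2=1-s$. Then $z\in Z$ and $Pz=0$. Since
$\dim W>k$, we can also choose $y\in W$ with $Py=0$ and $\|y\|^2=s$. Now
$y+z\in K$ and $P(y+z)=0$. So $\epsilon_K(P)=1$, a contradiction. Every
sufficiently large $r$ thus gives the required point set.
\end{proof}

As $\delta\to0$ in Theorem~\ref{sharp}, every $\sigma_j^2/n$ tends to $1/d$.
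The right side of~\eqref{correct} then tends to $d/(d-k)$, and so does the
ratio $\ealg/p^*$ of every output. Both bounds in~\eqref{claim} tend to
$d/(d-1)$, which is strictly smaller for $k\ge2$. Hence~\eqref{correct} is
asymptotically attained, and~\eqref{claim} fails for every $k\ge2$ however ties
are broken. For example, $k=2$ and $d=5$ give the limiting ratio $5/3$ against
a claimed $5/4$.

\section{Key Insights of the Proof}
\begin{enumerate}
\item The proof of Theorem~\ref{main} never uses the algorithm, and the bound
holds for every projection of rank $k$. A ratio close to $1$ in~\eqref{correct}
means that every such projection has distortion close to $1$.
\item For $\kappa=1$, the guarantee is $\ell/(\ell-k)$. The factor $2$ deduced
in~\cite{SGD} for these datasets therefore remains valid when $\ell\ge2k$, and
the ratio still tends to $1$ when $k$ is fixed and $\ell\to\infty$. Without a
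restriction on $k$, Proposition~\ref{simplex} rules out any constant factor
valid for all outputs.
\item The benefit of optimizing the weights appears in Proposition~\ref{gap}.
The algorithm can miss the optimum only when the $k$th and $(k+1)$st
eigenvalues of $M^*$ coincide.
\end{enumerate}

\section{Conclusion}
The guarantee~\eqref{claim} holds when $k=1$ and when the leading eigenspace is
unique, but it is false in general for each $k\ge2$. Replacing $\sigma_1^2$ by
$\sigma_1^2+\dots+\sigma_k^2$ gives a sharp guarantee for all $k$, whose proof
is one comparison of a maximum with an average. These results concern the
algorithm with an exact dual solution, and do not bear on the experiments
reported in~\cite{SGD}.

\begin{thebibliography}{9}
\bibitem{Danskin} J.~M. Danskin. The theory of max-min, with applications.
\emph{SIAM J. Appl. Math.} 14 (1966), 641--664.
\bibitem{Fan} K.~Fan. On a theorem of Weyl concerning eigenvalues of linear
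transformations I. \emph{Proc. Natl. Acad. Sci. USA} 35 (1949), 652--655.
\bibitem{GHI} E.~Grant, C.~Hegde and P.~Indyk. Nearly optimal linear embeddings
into very low dimensions. \emph{IEEE GlobalSIP}, 2013.
\bibitem{SGD} K.~Sheth, D.~Garg and A.~Dasgupta. Improved linear embeddings via
Lagrange duality. arXiv:1711.11527, 2017. Journal version: \emph{Machine
Learning} (2019), doi:10.1007/s10994-018-5729-x. All our statements about this
paper refer to the arXiv text.
\bibitem{TSSMV} U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern and
S.~Vempala. Multi-criteria dimensionality reduction with applications to
fairness. arXiv:1902.11281, 2019.
\bibitem{Stable} Z.~Wang, M.~Liu, J.~Lei, F.~Bach and Z.~Guo. StablePCA:
Distributionally robust learning of shared representations from multi-source
data. arXiv:2505.00940.
\bibitem{XYW} C.~Xu, Y.~Yang and A.~T.~A. Wood. Fairness-regularized principal
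component analysis. arXiv:2611.33840, 2026.
\end{thebibliography}
\end{document}
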